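# A Bayes-Optimal Approach for Subset Selection in Contextual Bandits at Every Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection in Contextual Bandits (CB) asks for a set of arms whose value is within $\varepsilon$ of the best, with error probability at most $\delta$ under a prior. Li, Du, and Zhu (2021) bounded the number of samples for nonlinear rewards and targets, but for Gaussian posteriors their bound is at least of order $\delta^{-2}$. For exponential-family rewards, we give a non-asymptotic bound that is logarithmic in $1/\delta$ and does not involve the number of target sets. For smooth models we then determine the optimal Bayesian sample complexity, including its leading constant, as $\delta\to0$ with $\varepsilon$ either fixed or vanishing at any rate. The answer is expressed through the prior mass near ties and the cost of the best experiment for breaking each tie. Recent work obtained the order of growth for unstructured arms and $\varepsilon=0$, and left the constants and the contextual case open.

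## Introduction

Many decisions consist of choosing a good subset after a period of experiments. An advertiser, for instance, runs trials on some groups of customers and then commits to one audience. The groups share features, so a trial on one group is informative about others.

Li, Du, and Zhu (2021) formulated this task for general CB, where the reward and target functions can be nonlinear and can differ. They proposed Bayesian Re-sample Explore (BRE). Their main result, Theorem 2 of that paper, bounds the stopping time of the variant BRE-R.

Three issues remain. First, the bound contains factors $1/\ell$ and $1/\ell^2$, where $\ell$ is a posterior tail probability that is $O(\delta)$ in the Gaussian case. Second, it demands the same confidence at all parameters, although the Bayesian guarantee constrains only the average error. Third, it comes with no lower bound.

More is known when arms have no contexts and $\varepsilon=0$. Suppose the prior gives mass of order $z^\alpha$ to gaps below $z$. Russo and Pacchiano (2026) showed that the optimal cost has order $\delta^{1-2/\alpha}$, $\ln^2(1/\delta)$ or $\ln(1/\delta)$, according to whether $\alpha<2$, $\alpha=2$ or $\alpha>2$. They left the leading constants, and structured and contextual problems, to future work.

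We address these questions together and also allow a tolerance $\varepsilon$. We introduce Bayes-Calibrated Exploration (BCE) and prove non-asymptotic error and sample bounds at every parameter (Theorems 1 and 2). Our main result, Theorem 3, gives upper and lower bounds that agree in the leading constant for nonlinear CB, for every $\alpha>0$ and every relative size of $\varepsilon$ and $\delta$. For a Linear Bandit (LB) with a Gaussian prior, the optimal cost is asymptotic to

$$\frac{\Psi(x)}{\delta}\ \text{ if }\ \frac\varepsilon\delta\to x<\infty,\qquad\qquad \frac{4S_2}{\varepsilon}\ln\frac\varepsilon\delta\ \text{ if }\ \delta\ll\varepsilon\ll1,$$

where $\Psi(x)$ and $S_2$ are integrals over the parameters at which two target sets tie.

## Related Work

### Multi-Armed Bandit Problems

Jang, Komiyama, and Yamazaki (2024) studied Bayesian best arm identification with independent Gaussian arms. They proved a lower bound of order $1/\delta$ and matched it up to a logarithm. Huang, Hou, and Tan (2026) removed the logarithm. They also found exact constants when the learner may abstain with probability much larger than $\delta$, using a screening stage and a confirmation batch.

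The closest work to ours is Russo and Pacchiano (2026). In addition to the three rates above, they show that the allowed error should decay as the inverse square of the gap. BCE uses both this error profile and the idea of a confirmation batch. These papers treat neither contexts nor a tolerance.

### Pure Exploration in LB and General CB

Soare, Lazaric, and Munos (2014) and Xu, Honda, and Sugiyama (2018) choose arms by experimental design, and BRE-R extends the ratio rule of the latter. If the error must be at most $\delta$ at every parameter, the optimal cost is asymptotically a characteristic time multiplied by $\ln(1/\delta)$ (Garivier and Kaufmann 2016; Degenne and Koolen 2019). Kone, Jourdan, and Kaufmann (2025) attain this cost in linear models by posterior re-sampling. These limits hold at a fixed parameter. They do not determine the Bayesian cost, since the prior mean of the characteristic time can be infinite.

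### Sequential Testing

Chernoff (1961) and Bather (1962) studied Bayes tests for the sign of a Brownian drift, and Bickel and Yahav (1972) derived this problem as a limit of discrete tests. Lai (1988, 1997) treated scalar tests with and without an indifference zone, including power-law priors. Our threshold $\ln(1/(cn))$ after $n$ samples follows his. Lai and Zhang (1994) considered multivariate families. None of these problems involves a choice of experiment.

Estimating first and then running the best design goes back to Chernoff (1959) and Kiefer and Sacks (1963). Part (d) of Theorem 3 is a result of the Kiefer–Sacks type, included for completeness. The main new content is in parts (a)–(c).

## Problem Formulation

Let $\mathcal I$ be a family of $m_I$ action sets and $\mathcal Z$ a family of $m_Z\ge2$ target sets. The unknown parameter $\theta$ lies in an open set $\Theta\subseteq\mathbb R^d$. Choosing $I\in\mathcal I$ returns an independent scalar or vector reward $r$ with density

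$$\exp\big(\langle\phi_I(\theta),r\rangle-A_I(\phi_I(\theta))\big)$$

with respect to a base measure. Its mean is $f_I(\theta)=\nabla A_I(\phi_I(\theta))$. The value of a target set $Z$ is $g(Z,\theta)$. The contexts enter through the known continuous functions $\phi_I$ and $g$.

Write $\mathrm{KL}_I(\theta,\lambda)$ for the divergence between reward laws, and put

$$\kappa^{ij}=g(Z_i,\cdot)-g(Z_j,\cdot),\qquad D(\theta,\lambda)=\max_I|f_I(\theta)-f_I(\lambda)|.$$

**Assumption 1.** *There is $B\ge1$ such that:*

1. *The eigenvalues of $\nabla^2A_I$ lie in $[1/B,B]$ on an open convex set containing the $1/B$-neighborhood of $\phi_I(\Theta)$.*
2. *$|\kappa^{ij}(\theta)-\kappa^{ij}(\lambda)|\le B\,D(\theta,\lambda)$ for all $i,j,\theta,\lambda$.*

The first condition allows Gaussian rewards with arbitrary nonlinear means, and Bernoulli or categorical rewards with bounded logits.

A set $Z$ is *good* at $\theta$ if $g(Z,\theta)\ge\max_{Z'}g(Z',\theta)-\varepsilon$. Let $\mathrm{Alt}(Z)$ be the set of parameters at which $Z$ is not good. Let $\Delta(\theta)$ be the difference between the two largest target values, and put $\rho(\theta)=\min\{1,\Delta(\theta)+\varepsilon\}$. The characteristic time (Degenne and Koolen 2019) is given by

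$$T_\varepsilon(\theta)^{-1}=\max_Z\max_{w}\inf_{\lambda\in \mathrm{Alt}(Z)}\sum_Iw_I\mathrm{KL}_I(\theta,\lambda),\tag{1}$$

where $w$ ranges over probability vectors on $\mathcal I$.

## Bayesian Framework

The parameter is drawn from a known prior $p_0$. An algorithm, possibly randomized, chooses action sets adaptively, stops at a time $\tau$, and recommends a target set. It *errs* if that set is not good. The symbols $\mathbb P_\theta,\mathbb E_\theta$ refer to a fixed parameter, while $\mathbb P,\mathbb E$ also average over the prior. The optimal sample complexity is

$$N^*(\varepsilon,\delta)=\inf\{\mathbb E\tau:\ \mathbb P(\text{error})\le\delta\}.$$

Near ties are expensive, so we need to describe them. Let $\Gamma$ be the set of parameters at which exactly two target sets are optimal and their difference $\kappa$ has a nonzero gradient. The next assumption is used only for Theorem 3.

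**Assumption 2.**

1. *The functions $\phi_I$ and $g(Z,\cdot)$ are $C^1$, and $|\theta-\lambda|\le B\,D(\theta,\lambda)$.*
2. *We have $\Delta>0$ almost everywhere, and $p_0=q\,\Delta^{\alpha-1}$ for some $\alpha>0$ and some continuous positive $q$.*
3. *Let $\nu$ be surface measure on $\Gamma$ weighted by $q/|\nabla\kappa|$. Then $0<\nu(\Gamma)<\infty$, and $\mathbb P(\Delta\le z)\sim\frac2\alpha\nu(\Gamma)z^\alpha$ as $z\to0$.*

A continuous positive prior density corresponds to $\alpha=1$. The last condition says that almost all near ties lie close to $\Gamma$. By the coarea formula and dominated convergence, it holds in the following situation: $\Theta$ and $q$ are bounded, $\Gamma\neq\emptyset$, each $\kappa^{ij}$ is $C^1$ near $\overline\Theta$ with nonzero gradient at its zeros, and three-way ties and ties on $\partial\Theta$ have zero surface measure.

Let $J_I=\nabla\phi_I^\top\nabla^2A_I\nabla\phi_I$ be the Fisher information of $I$, and let $J_w=\sum_Iw_IJ_I$. By Assumption 2, $J_w$ is invertible when all $w_I>0$. On $\Gamma$ define

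$$\sigma^2=\inf_{w>0}\nabla\kappa^\top J_w^{-1}\nabla\kappa=\Big(\min_{u:\,\nabla\kappa^\top u=1}\ \max_Iu^\top J_Iu\Big)^{-1},\qquad S_p=\int_\Gamma\sigma^p\,d\nu.\tag{2}$$

The two expressions for $\sigma^2$ agree by the minimax theorem. This is the optimal design variance of Elfving (1952). Assumption 1 implies that $\sigma$ is bounded, so $0<S_p<\infty$ for $p>0$.

## Method

BCE has parameters $c\in(0,1]$, $\gamma\in(0,1/e]$ and $\beta\in[0,1/4]$. It runs in epochs $k=1,2,\dots$ with

$$b_k=4^k,\qquad L_k=\min\Big\{\ln\frac1{c\,b_k},\ \ln\frac{k^2}\gamma\Big\}.$$

The last epoch $\bar k$ is the first one with $c\,b_k\ge1/e$. Thus $L_k\ge1$ for $k<\bar k$. Every step uses fresh samples.

### Action Set Selection Rule

In epoch $k$, choose each action set $b_k$ times and form the sample means $\bar r_I$. Take $\hat\theta$, from a fixed countable dense subset of $\Theta$, that minimizes $\max_I|\bar r_I-f_I(\hat\theta)|$ to within $b_k^{-1/2}$. Put

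$$\hat\rho=\rho(\hat\theta),\qquad y=b_k\hat\rho^2,\qquad t=\frac{a_0\,\hat\rho\,y}{y+L_k},$$

where $a_0$ is a small constant fixed in Lemma 1.

If $y\ge L_k^{1-\beta}$, we run a *test*. We select a target set $Z$ and integers $n_I\ge b_k$ that minimize $\sum_In_I$ subject to

$$\sum_In_I\Big[\mathrm{KL}_I(\hat\theta,\lambda)-t\,|\phi_I(\hat\theta)-\phi_I(\lambda)|\Big]\ge L_k+b_k\rho(\lambda)^2\quad\text{for all }\lambda\in \mathrm{Alt}(Z).\tag{3}$$

Each $I$ is then chosen $n_I$ times.

### Stopping Rule

The test *accepts* if each of its sample means lies within $t$ of $f_I(\hat\theta)$. This is the typical-set test from Stein's lemma. Constraint (3) makes acceptance unlikely under every alternative, so no union bound over target sets is needed.

**Algorithm 1: Bayes-Calibrated Exploration**

For $k=1,\dots,\bar k$:

1. Choose each action set $b_k$ times and compute $\hat\theta$.
2. If $k=\bar k$, stop and recommend a set that is optimal under $\hat\theta$.
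3. If $y\ge L_k^{1-\beta}$, solve (3) and run the test. If it accepts, stop and recommend $Z$.

### Stopping Guarantee of BCE

Write $\bar\rho=\max\{\rho(\theta),\sqrt c\}$. The constants in the next two theorems depend only on $B$, $m_I$ and the dimensions of the rewards.

**Theorem 1.** *Under Assumption 1, for every $\theta$ and every $\varepsilon\ge0$,*

$$\mathbb P_\theta(\text{error})\le C_0\,c/\bar\rho^2+2\gamma.$$

Hence $\mathbb P(\text{error})\le\delta$ when $\gamma=\delta/4$ and $C_0\,\mathbb E[c/\bar\rho^2]\le\delta/2$. Such a $c$ exists for any prior with $\mathbb P(\rho=0)=0$. The prior enters BCE only through this number.

### Sample Complexity for BCE

Define

$$\Lambda=\min\Big\{1+\ln\frac{\bar\rho^2}c,\ \ \ln\frac1\gamma+2\ln\Big(1+\log_2\frac1{\bar\rho}\Big)\Big\}.$$

**Theorem 2.** *Under Assumption 1, for every $\theta$ and every $\varepsilon\ge0$,*

$$\mathbb E_\theta\tau\le T_\varepsilon(\theta)\,\Lambda\,\mathbb I[\rho(\theta)^2>c]+C\Lambda^{1-\beta}/\bar\rho^2.\tag{4}$$

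*Moreover, for each $p\in(0,1)$, with $\mathbb P_\theta$-probability at least $1-p$,*

$$\tau\le C\big(\Lambda+\ln(1/p)\big)^{1+\beta}/\bar\rho^2.\tag{5}$$

With $\beta=0$ and $p=\delta$, (5) is the counterpart of the bound for BRE-R. It has no factor $1/\ell$ and no dependence on $m_Z$, and it stays bounded as $\Delta+\varepsilon\to0$.

With $\beta=1/4$ and $\gamma=\delta/4$, (4) is at most $(1+o(1))T_\varepsilon(\theta)\ln(1/\delta)$ at each fixed parameter with $0<T_\varepsilon(\theta)<\infty$ and $\rho(\theta)>0$. So BCE is no slower to first order than the optimal frequentist methods, and near ties it pays a smaller logarithm.

### Optimal Sample Complexity

One regime involves a scalar testing problem. We observe $X_t=\mu t+W_t$, where $W$ is a standard Brownian motion. A *Brownian test* is a possibly randomized stopping time $U$ with a decision $Q\in\{-1,1\}$. For $a>0$ and $x\ge0$, put

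$$V_M(a,x)=\inf_{(U,Q)}\int_{-M}^M\big[a\,\mathbb E_\mu U+\mathbb P_\mu(\mu Q<-x)\big]\,|\mu|^{\alpha-1}d\mu,\qquad V=\sup_MV_M.$$

The function $V$ depends on the model only through $\alpha$. Define

$$\Psi(x)=\sup_{\omega>0}\frac1\omega\Big(\int_\Gamma V(\omega\sigma^2,x)\,d\nu-1\Big).\tag{6}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta\to0$ with $\varepsilon=\varepsilon(\delta)\ge0$.*

*(a) If $\alpha<2$ and $\varepsilon/\delta^{1/\alpha}\to x\in[0,\infty)$, then $0<\Psi(x)<\infty$ and*

$$N^*(\varepsilon,\delta)\sim\Psi(x)\,\delta^{1-2/\alpha}.$$

*In particular, $\Psi(0)=\frac{\alpha}{2-\alpha}\big[(1-\frac\alpha2)V(1,0)\,S_\alpha\big]^{2/\alpha}$.*

*(b) If $\alpha<2$, $\varepsilon\to0$ and $\varepsilon^\alpha/\delta\to\infty$, then*

$$N^*(\varepsilon,\delta)\sim4\,\mathrm{Beta}(\alpha,2-\alpha)\,S_2\,\varepsilon^{\alpha-2}\ln(\varepsilon^\alpha/\delta).$$

*(c) If $\alpha=2$ and $\varepsilon\to0$, then with $\bar\varepsilon=\max\{\varepsilon,\sqrt\delta\}$,*

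$$N^*(\varepsilon,\delta)\sim4S_2\,\ln(1/\bar\varepsilon)\,\ln(\bar\varepsilon/\delta).$$

*(d) If $\alpha>2$ and $\varepsilon\to\varepsilon_0=0$, or if $\varepsilon=\varepsilon_0>0$ is fixed, then*

$$N^*(\varepsilon,\delta)/\ln(1/\delta)\to\mathbb E\,T_{\varepsilon_0}(\theta)<\infty.$$

*BCE with $\beta=1/4$ attains (b)–(d), and attains (a) up to a constant factor.*

When $\alpha<2$, every sequence $(\varepsilon,\delta)\to(0,0)$ has a subsequence in case (a) or (b). The theorem therefore covers all ways in which the two parameters can vanish.

For $\alpha\le2$, a tolerance much smaller than $\delta^{1/\alpha}$ saves nothing to first order. For $\alpha<2$, the dependence on the contexts changes from $S_\alpha^{2/\alpha}$ to $S_2$ as $\varepsilon$ passes this scale.

The proof has three parts. Theorem 2 controls the parameters away from $\Gamma$. Near $\Gamma$, the direction $u$ in (2) gives a scalar subproblem in which no action set has information above $\sigma^{-2}$, which yields the lower bounds. The design $w$ in (2) gives an estimate of $\kappa$ with variance $\sigma^2$ per sample, which yields the upper bounds. For the constant in (a), this estimate drives a Brownian test that replaces the late epochs of BCE. Complete proofs are in the Appendix.

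## Linear Bandit Example

Let arm $k$ return $\mathcal N(\boldsymbol x^{k\top}\theta,v^2)$, where the features span $\mathbb R^d$. Let $g(Z,\theta)=\sum_{k\in Z}\boldsymbol x^{k\top}\theta$, and take any nondegenerate Gaussian prior. Assume that the vectors $\sum_{k\in Z}\boldsymbol x^k$ are distinct and that no three are collinear.

Write $\kappa^{ij}(\theta)=\boldsymbol\xi^{ij\top}\theta$. Let $\nu_{ij}$ be the prior density of $\kappa^{ij}$ at zero, multiplied by the conditional probability that $Z_i$ and $Z_j$ are optimal given $\kappa^{ij}=0$. This is the $\nu$-mass of the ties between $Z_i$ and $Z_j$.

A third set ties with them with conditional probability zero. Conditioning on $\kappa^{ij}$ therefore gives $\mathbb P(\Delta\le z)\sim2z\sum_{i<j}\nu_{ij}$, and both assumptions hold with $\alpha=1$. Linear programming duality in (2) gives

$$\sigma_{ij}=v\min\Big\{\sum_k|a_k|:\ \sum_ka_k\boldsymbol x^k=\boldsymbol\xi^{ij}\Big\}.$$

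Theorem 3 now yields

$$N^*\sim\frac{V(1,0)^2}{4\delta}\Big(\sum_{i<j}\nu_{ij}\sigma_{ij}\Big)^2\quad(\varepsilon\ll\delta),\qquad N^*\sim\frac{4\ln(\varepsilon/\delta)}\varepsilon\sum_{i<j}\nu_{ij}\sigma_{ij}^2\quad(\delta\ll\varepsilon\ll1).$$

### Discussion for LB

The program for $\sigma_{ij}$ is the one that defines the ratios of BRE-R. So these pairwise ratios are the right designs for the leading Bayesian cost as $\varepsilon\to0$.

In the bound for BRE-R, $\ell$ is at most the Gaussian tail beyond a confidence radius of level $\delta/3$. Thus $\ell=O(\delta)$, and that bound is at least of order $\delta^{-2}$ at every parameter. Bound (5) with $\beta=0$ is of order $\ln(1/\delta)$ at a fixed parameter with $\rho(\theta)>0$.

For a critical prior, take two unit-variance arms with $p_0=3|\theta_1-\theta_2|$ on $(0,1)^2$, and let $\varepsilon=0$. Russo and Pacchiano (2026) obtain the lower bound $(3+o(1))\ln^2(1/\delta)$ for this example. Here $\nu(\Gamma)=3$ and $\sigma=2$, so part (c) gives $N^*\sim12\ln^2(1/\delta)$.

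## Conclusion

We determined the first-order Bayesian sample complexity of good subset selection in smooth nonlinear CB, jointly in the tolerance and the error level. We also gave a non-asymptotic bound at every parameter.

Our assumptions concern the model, while those of Li, Du, and Zhu concern posterior tails. Both cover their linear example, but we do not claim that one set implies the other. The constants in Theorems 1 and 2 depend on $m_I$, Theorem 3 is asymptotic for a fixed model, and we make no claim about the computational cost of (3).

## Appendix A: Proofs of Theorems 1 and 2

The constant $C$ may change from line to line. By Assumption 1, the distances $|\phi_I(\theta)-\phi_I(\lambda)|$ and $|f_I(\theta)-f_I(\lambda)|$ are within a factor $B$ of each other. Also, $\mathrm{KL}_I(\theta,\lambda)$ is within a constant factor of their squares.

A coordinatewise Chernoff bound for the mean $\bar r_I$ of $n$ rewards gives, for $0<x\le1$,

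$$\mathbb P_\theta(|\bar r_I-f_I(\theta)|\ge x)\le Ce^{-nx^2/C},\qquad \mathbb P_\theta(D(\hat\theta,\theta)\ge x)\le Ce^{-b_kx^2/C}.\tag{7}$$

The second bound uses $D(\hat\theta,\theta)\le2\max_I|\bar r_I-f_I(\theta)|+b_k^{-1/2}$.

Since $\Delta=\max_i\min_{j\ne i}\kappa^{ij}$, the function $\rho$ is $B$-Lipschitz for $D$. If $Z$ is optimal at $\theta$ and $\lambda\in\mathrm{Alt}(Z)$, then $D(\theta,\lambda)\ge\rho(\theta)/B$. Uniform weights in (1) therefore give

$$T_\varepsilon(\theta)\le C/\rho(\theta)^2.\tag{8}$$

**Lemma 1.** *For a sufficiently small constant $a_0\le1/(2B)$, the following holds. If a test is run in epoch $k$ and $D(\theta,\hat\theta)\le t$, then (3) has a solution of size at most $T_\varepsilon(\theta)L_k+Cb_k$. In particular, (3) is always feasible, and every test uses at most $Cb_kL_k^\beta$ samples.*

*Proof.* Drop the index $k$, and write $T=T_\varepsilon(\theta)$ and $\rho=\rho(\theta)$. Since $|\rho-\hat\rho|\le Bt\le\hat\rho/2$, we have $\hat\rho/2\le\rho\le3\hat\rho/2$. Let $(Z,w)$ attain (1). If $\mathrm{Alt}(Z)$ is empty, take $n_I=b$.

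Otherwise take $\lambda\in\mathrm{Alt}(Z)$ and put $D=D(\theta,\lambda)$. Then $CD^2\ge1/T\ge\rho^2/C$. Hence

$$\hat\rho\le CD,\qquad\rho(\lambda)\le CD,\qquad t\le Ca_0D\le D,$$

where the last step holds for small $a_0$. The identity

$$\mathrm{KL}_I(\hat\theta,\lambda)=\mathrm{KL}_I(\hat\theta,\theta)+\mathrm{KL}_I(\theta,\lambda)+\langle\phi_I(\theta)-\phi_I(\lambda),f_I(\hat\theta)-f_I(\theta)\rangle$$

shows that the bracket in (3) is at least $\mathrm{KL}_I(\theta,\lambda)-3BtD$.

Set $n_I=\lceil TLw_I+M_0b\rceil$ with $M_0\ge1$. The left side of (3) is at least

$$L+M_0bD^2/C-3BtD\,(TL+2m_IM_0b).$$

By (8) and $t\le a_0\hat\rho y/L$, we have $tTL\le Ca_0b\hat\rho\le Ca_0bD$. So the last display is at least $L+M_0bD^2(1/C-Ca_0)$, with $C$ independent of $a_0$ and $M_0$. Choosing $a_0$ small and then $M_0$ large gives (3).

For the last claim, take $\theta=\hat\theta$ and use $T_\varepsilon(\hat\theta)L\le CbL/y\le CbL^\beta$. ∎

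**Proof of Theorem 1.** Condition on $\hat\theta$, and suppose that the tested set $Z$ is not good at $\theta$. The log-likelihood ratio of $\hat\theta$ to $\theta$ on the test samples is

$$\sum_In_I\big[\mathrm{KL}_I(\hat\theta,\theta)+\langle\phi_I(\hat\theta)-\phi_I(\theta),\bar r_I-f_I(\hat\theta)\rangle\big].$$

On acceptance this is at least $L_k+b_k\rho^2$, by (3). Markov's inequality gives

$$\mathbb P_\theta(\text{wrong acceptance in epoch }k)\le(c\,b_k+\gamma/k^2)\,e^{-b_k\rho^2}.\tag{9}$$

The sum over $k<\bar k$ is at most $C\min\{1,c/\rho^2\}+2\gamma$.

A set wrongly recommended in epoch $\bar k$ trails the optimum at $\theta$ by at least $\max\{\Delta,\varepsilon\}\ge\rho/2$. It is optimal at $\hat\theta$, so $D(\hat\theta,\theta)\ge\rho/(2B)$. By (7), this has probability at most $Ce^{-\rho^2/(Cc)}\le Cc/\bar\rho^2$. ∎

**Proof of Theorem 2.** By Lemma 1, we always have

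$$\tau\le Cb_{\bar k}+C\sum_{k<\bar k}b_k\ln^\beta\frac1{cb_k}\le \frac Cc.$$

This proves both claims when $\rho^2\le c$.

Now assume $\rho^2>c$. Put $y_k=b_k\rho^2$, and let $k_0$ be the first $k\ge1$ with $y_k\ge1$. Since $L_{k_0}\le\Lambda$ and $|L_{k+1}-L_k|\le2$,

$$L_k\le\Lambda+2|k-k_0|.\tag{10}$$

The epochs before $k_0$ therefore cost at most $C\Lambda^\beta/\rho^2$ in total.

*Cost of the tests.* Call a test *typical* if $D(\hat\theta,\theta)\le t/2$ and all its sample means are within $t/2$ of $f_I(\theta)$. A typical test accepts, so at most one occurs. If it occurs in an epoch $k\ge k_0$, then Lemma 1, (8) and (10) bound its cost by $T_\varepsilon(\theta)\Lambda+Cb_k$.

Every test satisfies $t\le1$ and

$$b_kt^2=a_0^2y^3/(y+L_k)^2\ge a_0^2L_k^{1/4}/4.$$

By (7), given that epoch $k$ is reached, it contains an atypical test with probability at most $C\exp(-L_k^{1/4}/C)$. Such a test costs at most $Cb_kL_k^\beta$, so its expected cost is at most $Cb_k$. Consequently,

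$$\mathbb E_\theta\tau\le T_\varepsilon(\theta)\Lambda+C\Lambda^\beta/\rho^2+C\sum_{k\ge k_0}b_k\,\mathbb P_\theta(\text{epoch }k\text{ is reached}).\tag{11}$$

*Number of epochs.* Let $k<\bar k$ satisfy $y_k\ge C_1\Lambda^{1-\beta}$, with $C_1$ large. By (10), $L_k\le\Lambda+2\log_4y_k$, so $y_k\ge4L_k^{1-\beta}$. Put

$$x_k=\frac{a_0\rho\, y_k}{16(y_k+L_k)}.$$

If $D(\hat\theta,\theta)\le x_k$, then $\hat\rho\ge\rho/2$, a test is run, and $t\ge2x_k$. By (7),

$$\mathbb P_\theta(\text{epoch }k+1\text{ is reached})\le Ce^{-b_kx_k^2/C}\le C\exp\big(-\min\{y_k,\ y_k^3/\Lambda^2\}/C\big).\tag{12}$$

The minimum is at least $y_k/\Lambda^{1-\beta}$. As $y_k$ grows geometrically, the sum in (11) is at most $C\Lambda^{1-\beta}/\rho^2$. This proves (4).

For (5), take the first $k$ with $y_k\ge C_2(\Lambda+\ln(1/p))$, where $C_2$ is large. By (12), BCE stops by this epoch with probability at least $1-p$. By Lemma 1 and (10), its cost up to then is at most $Cy_k^{1+\beta}/\rho^2$. ∎

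## Appendix B: Preparations for Theorem 3

From now on $\beta=1/4$, and constants may depend on the model and the prior.

### Integrating over the prior

Assumption 2 gives $\mathbb P(\min\{1,\Delta\}\le z)\le Cz^\alpha$ for all $z>0$. We use the following comparison, which follows by integrating over level sets. If a measure $\pi$ satisfies $\pi([0,z])\le Az^\alpha$ for all $z$, and $F\ge0$ is nonincreasing, then

$$\int F\,d\pi\le A\alpha\int_0^\infty F(z)z^{\alpha-1}dz.\tag{13}$$

Take $\gamma=\delta/4$. In cases (a), (b), (c), (d) respectively, take $c$ to be a small constant times

$$\delta^{2/\alpha},\qquad\delta\varepsilon^{2-\alpha},\qquad\delta/\ln(1/\delta),\qquad\delta.\tag{14}$$

By (13), $\mathbb E\bar\rho^{-2}$ is at most a constant times $c^{\alpha/2-1}$, $\varepsilon^{\alpha-2}$, $\ln(1/c)$ and $1$, respectively. Theorem 1 then gives $\mathbb P(\text{error})\le\delta$.

For $p\in\{3/4,1\}$, put $\chi_p(u)=(1+2\ln u)^p/u^2$ for $u\ge1$ and $\chi_p(u)=1$ for $u<1$. Both functions are nonincreasing. By (4) and (8),

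$$c\,\mathbb E_\theta\tau\le\rho^2T_\varepsilon(\theta)\,\chi_1(\rho/\sqrt c)+C\chi_{3/4}(\rho/\sqrt c)\le C\chi_1(\rho/\sqrt c).\tag{15}$$

In case (a), (13) and (15) give $\mathbb E\tau\le C\delta^{1-2/\alpha}$ for BCE.

### Coordinates near ties

We use the expansion

$$\mathrm{KL}_I(\theta,\lambda)=\tfrac12(\lambda-\theta)^\top J_I(\theta)(\lambda-\theta)+o(|\lambda-\theta|^2),\tag{16}$$

which is uniform for $\theta$ in compact subsets of $\Theta$.

**Lemma 2.** *For every small $\eta>0$ there are finitely many compact sets $\Gamma_l\subset\Gamma$ of positive measure, with $\nu(\Gamma\setminus\bigcup_l\Gamma_l)\le\eta$, and disjoint open sets $O_l\supset\Gamma_l$. There are also numbers $\sigma_l,z_0>0$, designs $w_l>0$, and continuous injective maps $\theta_l:\Gamma_l\times[-z_0,z_0]\to O_l$, which are $C^1$ in $z$ and satisfy $\theta_l(\vartheta,0)=\vartheta$, such that:*

- *(P1) On $O_l$, two fixed sets $Z_l^+,Z_l^-$ exceed all others by a fixed margin. Their difference $\kappa=g(Z_l^+,\cdot)-g(Z_l^-,\cdot)$ satisfies $\kappa(\theta_l(\vartheta,z))=z$.*
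- *(P2) On $O_l$ we have $\nabla\kappa^\top J_{w_l}^{-1}\nabla\kappa\le\sigma_l^2$. On $\Gamma_l$ we have $\sigma^2\le\sigma_l^2\le(1+\eta)\sigma^2$.*
- *(P3) For all $I$, $\mathrm{KL}_I(\theta_l(\vartheta,z),\theta_l(\vartheta,z'))\le j_l(z-z')^2/2$, where $j_l=(1+\eta)/\sigma_l^2$.*
- *(P4) On the image of $\theta_l$, called a tube, the prior lies between $1-\eta$ and $1+\eta$ times $|z|^{\alpha-1}\nu(d\vartheta)\,dz$.*

*Moreover, for all small $z$,*

$$\mathbb P(\Delta\le z,\ \theta\text{ lies in no tube})\le C\eta z^\alpha.\tag{17}$$

*Proof.* Fix $\vartheta_0\in\Gamma$ and put $\sigma_l^2=(1+\eta/2)\sigma(\vartheta_0)^2$. Take the minimizer $u$ in (2), and a design $w_l>0$ whose variance at $\vartheta_0$ is below $\sigma_l^2$.

On a small ball around $\vartheta_0$, the function $\kappa$ increases strictly along $u$. Let $\theta_l(\vartheta,z)$ be the point of $\vartheta+\mathbb Ru$ in this ball at which $\kappa=z$. Its derivative in $z$ is $u/(\nabla\kappa^\top u)$. Continuity and (16) give (P1)–(P3) if the ball is small enough.

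In these coordinates, Lebesgue measure has density

$$\frac{\nabla\kappa(\vartheta)^\top u}{\nabla\kappa(\theta_l(\vartheta,z))^\top u}\cdot\frac1{|\nabla\kappa(\vartheta)|}$$

with respect to surface measure times $dz$. Since $\Delta=|z|$ and $q$ is continuous, (P4) follows.

Cover a compact subset of $\Gamma$ of nearly full measure by finitely many such balls. Split it into disjoint pieces and shrink these to compact sets. Then choose disjoint neighborhoods and a small $z_0$. Finally, (17) follows by subtracting the mass of the tubes from $\mathbb P(\Delta\le z)$ and using Assumption 2. ∎

## Appendix C: Proof of Theorem 3(b) and (c)

Write the claimed value as $4S_2G$. In both cases $\ln(1/c)=O(\ln(1/\delta))$ and $\ln(1/\delta)=o(G)$. Fix $\eta$ and apply Lemma 2.

### Upper bound

We first show that, in tube $l$ and for small $\rho=|z|+\varepsilon$,

$$T_\varepsilon(\theta)\le2(1+\eta)\sigma_l^2/\rho^2.\tag{18}$$

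Use the optimal set $Z$ and the design $w_l$ in (1), and let $\lambda\in\mathrm{Alt}(Z)$. Since $w_l>0$, the weighted divergence is at least a positive constant times $|\lambda-\theta|^2$. So it exceeds $\rho^2/(2\sigma_l^2)$ when $|\lambda-\theta|\ge M\rho$, for a large fixed $M$.

If instead $|\lambda-\theta|<M\rho$, then $\lambda\in O_l$, and (P1) gives $|\kappa(\lambda)-\kappa(\theta)|\ge\rho$. By (16), Cauchy–Schwarz and (P2), the weighted divergence is at least $(1-o(1))\rho^2/(2\sigma_l^2)$. This proves (18).

Next,

$$\frac1c\int_0^1\chi_1\Big(\frac{z+\varepsilon}{\sqrt c}\Big)z^{\alpha-1}dz\sim G,\qquad\frac1c\int_0^1\chi_{3/4}\Big(\frac{z+\varepsilon}{\sqrt c}\Big)z^{\alpha-1}dz=o(G).\tag{19}$$

In case (b), substitute $z=\varepsilon u$. The logarithmic factor becomes $\ln(\varepsilon^\alpha/\delta)+2\ln(1+u)+O(1)$, and $\int_0^\infty u^{\alpha-1}(1+u)^{-2}du=\mathrm{Beta}(\alpha,2-\alpha)$.

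In case (c), put $\varepsilon'=\max\{\varepsilon,\sqrt c\}$. The first expression in (19) equals $\ln(1/\varepsilon')\ln(\varepsilon'/c)+O(\ln(1/c))$, which is asymptotic to $G$. The second is $O(\ln(1/\varepsilon')\ln^{3/4}(1/c))$.

Now integrate (15) over the prior. Parameters with $\Delta$ above a small fixed level contribute $O(\ln(1/c))$. Below that level, use (18) and (P4) on the tubes, and use (8), (13) and (17) outside them. Each tube has two sides, so (19) gives

$$\mathbb E\tau\le(4S_2+C\eta)G+o(G).$$

### Lower bound

Take any algorithm with $\mathbb P(\text{error})\le\delta$. Fix $l$ and $\vartheta\in\Gamma_l$. Write $\mathbb P_z$ and $\mathrm{err}(z)$ for the law and the error probability at $\theta_l(\vartheta,z)$. For $\delta^{1/\alpha}<z\le z_0/2$, set

$$z'=-\varepsilon-\eta z,\qquad z''=z+\varepsilon,\qquad L(z)=\ln\frac{(z+\varepsilon)^\alpha}\delta,\qquad n(z)=\frac{2(1-2\eta)L(z)}{j_l(1+\eta)^2(z+\varepsilon)^2}.$$

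For small $\varepsilon$, recommending $Z_l^+$ is an error at $z'$, and any other recommendation is an error at $z''$. Both points lie within $(1+\eta)(z+\varepsilon)$ of $z$.

Consider the log-likelihood ratio of $z$ to either point, at time $\min\{\tau,\lfloor n(z)\rfloor\}$. By (P3), its compensator under $\mathbb P_z$ is at most $(1-2\eta)L(z)$. Each increment has conditional variance at most $2B^2$ times its conditional mean, so the martingale part has variance at most $CL(z)$. Chebyshev's inequality and a change of measure give

$$\mathbb P_z(\tau\le n(z))\le e^{(1-\eta)L(z)}\big[\mathrm{err}(z')+\mathrm{err}(z'')\big]+\frac C{\eta^2L(z)}.\tag{20}$$

Consider a block $\Gamma_l\times[h,2h]$ with $h\ge\eta\varepsilon$, weighted by $z^{\alpha-1}\nu(d\vartheta)dz$. Its mass is of order $h^\alpha$. On this block, $|z'|$ and $z''$ are comparable to $z$, with constants depending on $\eta$. A change of variables and (P4) bound the integral of $\mathrm{err}(z')+\mathrm{err}(z'')$ by $C_\eta\delta$. Hence the block average of (20) is at most

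$$C_\eta\big[(\delta/h^\alpha)^\eta+1/\ln(h^\alpha/\delta)\big].$$

This is below $\eta$ once $h^\alpha\ge M\delta$, for some $M=M(\eta)$.

The function $n(z)$ varies by a bounded factor on each block, and $\mathbb E_z\tau\ge n(z)\mathbb P_z(\tau>n(z))$. Sum over dyadic blocks starting from $z_1=\max\{\eta\varepsilon,(M\delta)^{1/\alpha}\}$, over both signs of $z$, and over $l$. This gives

$$\mathbb E\tau\ge(4S_2-C\eta)\int_{z_1}^{z_0/4}\frac{z^{\alpha-1}L(z)}{(z+\varepsilon)^2}\,dz.$$

In case (b), $z_1=\eta\varepsilon$ eventually, and the integral is at least $(1-C\eta^\alpha-o(1))G$. In case (c), $z_1$ is comparable to $\bar\varepsilon$, and the integral is $G+O(\ln(1/\delta))$. Letting $\eta\to0$ in the two bounds completes the proof. ∎

## Appendix D: Proof of Theorem 3(a)

Put $s=\delta^{1/\alpha}$. For $\omega>0$, define

$$R_\omega=s^{-\alpha}\big(\omega s^2\,\mathbb E\tau+\mathbb P(\text{error})\big),\qquad\mathcal V(\omega)=\int_\Gamma V(\omega\sigma^2,x)\,d\nu.$$

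We show that $\mathcal V(\omega)$ is the best limiting value of $R_\omega$, and then apply convex duality. The functions $V_M$ and $V$ are nondecreasing in $a$. They grow by at most a factor $1+\eta$ when $a$ does. Brownian scaling gives

$$V(a,x)=a^{\alpha/2}V(1,x/\sqrt a).\tag{21}$$

### Step 1: Every family of algorithms has $\liminf R_\omega\ge\mathcal V(\omega)$

Fix $\eta,M,H>0$, an index $l$, and $\vartheta\in\Gamma_l$. Cut the algorithm off after $\lfloor H/s^2\rfloor$ samples. Put $Q=1$ if it has recommended $Z_l^+$ by then, and $Q=-1$ otherwise. At $\theta=\theta_l(\vartheta,s\mu)$, with $|\mu|\le M$, $|\mu|\ne x$ and $\delta$ small, (P1) and Markov's inequality give

$$\mathbb P_\theta(\mu Q<-x)\le\mathbb P_\theta(\text{error})+s^2\mathbb E_\theta\tau/H.\tag{22}$$

We turn the truncated algorithm into a Brownian test. Let $\dot\phi_I$ be the derivative of $\phi_I(\theta_l(\vartheta,z))$ at $z=0$. Under $\vartheta$, the score $\psi_I(r)=\langle\dot\phi_I,r-f_I(\vartheta)\rangle$ is centered. By (P3), its variance $i_I$ is at most $j_l$.

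Skorokhod's embedding (Kallenberg 2002, Chapter 14) states the following. For a centered variable $\xi$ with finite fourth moment, there is a randomized stopping time $\varsigma$ such that $W_\varsigma$ has the law of $\xi$, $\mathbb E\varsigma=\mathbb E\xi^2$, and $\mathbb E\varsigma^2\le4\mathbb E\xi^4$.

Whenever the algorithm requests $I$, apply the embedding of $s\psi_I(r)$ to the subsequent increments of $X$. Then draw $r$ from its law under $\vartheta$, conditional on $s\psi_I(r)$ being the observed increment, and pass it to the algorithm. With zero drift, this reproduces the run under $\vartheta$ exactly.

Let $U_0$ be the total Brownian time used. Let $F=s^2\sum i_I$, where the sum runs over the requested action sets. Then $F\le j_l\min\{H,s^2\tau\}$. With zero drift, $U_0-F$ is a stopped martingale with variance $O(s^2)$.

Our test stops at $U=\min\{U_0,j_lH+1\}$. It decides $Q$ if $U=U_0$, and arbitrarily otherwise. With zero drift, $U=U_0$ with probability tending to one.

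Two likelihood ratios are now defined on the zero-drift space. The ratio for drift $\mu$ is $\exp(\mu X_U-\mu^2U/2)$. The ratio of $\theta$ to $\vartheta$ for the simulated rewards has logarithm

$$\sum\big[\langle\phi_I(\theta)-\phi_I(\vartheta),r-f_I(\vartheta)\rangle-\mathrm{KL}_I(\vartheta,\theta)\big]=\mu X_{U_0}-\mu^2F/2+o_P(1).$$

Indeed, $\phi_I(\theta)-\phi_I(\vartheta)=s\mu\dot\phi_I+o(s)$, the divergence equals $s^2\mu^2i_I/2+o(s^2)$, and there are $O(s^{-2})$ terms.

Both ratios have bounded second moments. For the first this holds because $U$ is bounded. For the second, each sample contributes a factor $e^{O(s^2)}$. So their difference tends to zero in $L^1$. Consequently,

$$\mathbb E_\mu U\le j_ls^2\mathbb E_\theta\tau+o(1),\qquad \mathbb P_\mu(\mu Q<-x)=\mathbb P_\theta(\mu Q<-x)+o(1),$$

where the $o(1)$ terms are bounded. Combine this with (22) and integrate over $\mu$:

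$$\liminf\int_{-M}^M\big[\omega s^2\mathbb E_\theta\tau+\mathbb P_\theta(\text{error})\big]|\mu|^{\alpha-1}d\mu\ge\frac{V_M(\omega/j_l,x)}{1+1/(\omega H)}.$$

Integrate over $\vartheta$ by (P4) and Fatou's lemma, and sum over $l$. Let $H\to\infty$, then $\eta\to0$, and then $M\to\infty$. This proves Step 1.

Applying Step 1 to BCE with $\varepsilon=0$ shows that $V(1,0)<\infty$. By (21), $\mathcal V(\omega)\le C\omega^{\alpha/2}$ for every $x$.

We also have $V(1,1)>0$. To see this, let $\mu\in[2,3]$. If a test errs with probability at most $1/4$ at both $\mu$ and $-\mu$, the data-processing inequality gives $2\mu^2\mathbb E_\mu U\ge\frac12\ln3$. It now follows from (21) that $\mathcal V(\omega)\to\infty$ as $\omega\to\infty$, so $\Psi(x)>0$.

Finally, Step 1 applied to algorithms with $\mathbb P(\text{error})\le\delta$ gives

$$\liminf\delta^{2/\alpha-1}N^*(\varepsilon,\delta)\ge\Psi(x).\tag{23}$$

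In particular $\Psi(x)<\infty$.

### Step 2: The value $\mathcal V(\omega)$ can be approached

Fix $\omega$ and a small $\zeta>0$. We choose $h,H,M,\eta$ in this order.

*Screening.* Run BCE with $c=s^2$ and $\gamma=\zeta\delta$, but only through the epochs with $b_k\le h/s^2$, where $h<1/e$. If it has not stopped, choose each action set $\lceil h/s^2\rceil$ more times and compute a fresh $\hat\theta$.

By (13), $\mathbb Ee^{-b\rho^2}\le Cb^{-\alpha/2}$. So (9) bounds the probability of an error in this stage by $(Ch^{1-\alpha/2}+2\zeta)\delta$.

By Lemma 1, the epochs use at most $C\sqrt h/s^2$ samples. The fresh estimate multiplies the number already used by at most a constant. By (13) and (15), the samples of this stage contribute at most

$$C\omega\int_0^\infty\min\{\sqrt h,\chi_1(u)\}\,u^{\alpha-1}du$$

to $R_\omega$. Since $\alpha<2$, we can fix $h$ so that the whole stage contributes at most $3\zeta$.

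*Parameters to be ignored.* Choose $H\ge(1+\sup_\Gamma V(2\omega\sigma^2,x))/\zeta$. The final stage below uses at most $2H/(\omega s^2)$ samples. Its loss, meaning $\omega s^2$ times its length plus the error indicator, is thus at most $2H+1$.

Reaching the final stage requires BCE to take at least $h/(4s^2)$ samples. By (15) and Markov's inequality, this has $\mathbb P_\theta$-probability at most $C\chi_1(\rho/s)/h$. Hence the final stage on $\{\Delta>Ms\}$ contributes at most

$$\frac{C(2H+1)}h\int_0^\infty\chi_1(\max\{M,u\})\,u^{\alpha-1}du$$

to $R_\omega$. Fix $M$ so that this is at most $\zeta$. Then use (17) to fix $\eta\le\zeta$ so that parameters with $\Delta\le Ms$ outside the tubes also contribute at most $\zeta$.

*A test with finitely many looks.* Put $a_l=\omega\sigma_l^2$. Take a Brownian test whose integrated risk on $[-M,M]$ is at most $V(a_l,x)+\zeta$. Cutting it off at time $H/a_l$ adds at most $\zeta$, by Markov's inequality. Fix its random seed at a value that does not increase the risk, and round $U$ up to the next point of a fine grid.

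Each event $\{U=t,Q=\pm1\}$ can be approximated in Wiener measure by a finite union of boxes in finitely many values of $X$ up to time $t$. Stop at the first grid time at which an approximating event occurs, or else at the last grid time. The likelihood ratios on this bounded horizon are bounded in $L^2$ for $|\mu|\le M$, so the change in risk can be made arbitrarily small.

We obtain a test defined by finitely many boxes, with $a_lU\le2H$ and integrated risk at most $V(a_l,x)+3\zeta$.

*Final stage.* If $\hat\theta$ lies in no $O_l$, stop with any recommendation. If $\hat\theta\in O_l$, draw action sets independently from $w_l$, and turn each reward into

$$Y=\kappa(\hat\theta)+\nabla\kappa^\top J_{w_l}^{-1}\nabla\phi_I^\top\big(r-f_I(\hat\theta)\big)+\xi.$$

All derivatives are taken at $\hat\theta$. The term $\xi$ is independent centered Gaussian noise of variance $\sigma_l^2-\nabla\kappa^\top J_{w_l}^{-1}\nabla\kappa$, which is nonnegative by (P2). Apply the test to

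$$X_t=\frac s{\sigma_l^2}\sum_{i\le t\sigma_l^2/s^2}Y_i,$$

and recommend $Z_l^+$ or $Z_l^-$ according to its decision.

Let $\theta=\theta_l(\vartheta,s\mu)$ with $|\mu|\le M$. By (7) and Assumption 2, $|\hat\theta-\theta|=O_P(s)$, so $\hat\theta\in O_l$ with probability tending to one. Since $\nabla\phi_I^\top\nabla f_I=J_I$, the conditional mean of $Y$ is

$$\kappa(\hat\theta)+\nabla\kappa^\top(\theta-\hat\theta)+o_P(s)=s\mu+o_P(s).$$

Its conditional variance tends to $\sigma_l^2$, and its fourth moment stays bounded. By Lyapunov's central limit theorem, the finitely many values of $X$ used by the test converge in law to those of a Brownian motion with drift $\mu$.

Box boundaries are null for this limit. So the expected length of the test converges, and so does its error probability when $|\mu|\ne x$. By bounded convergence, (P2) and (P4), the tubes contribute at most

$$(1+\eta)\sum_l\nu(\Gamma_l)\big(V(a_l,x)+3\zeta\big)+o(1)\le\mathcal V(\omega)+C\zeta+o(1).$$

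These estimates bound the two terms of $R_\omega$ separately. Thus, with $C$ independent of $\zeta$,

$$\omega\limsup\delta^{2/\alpha-1}\mathbb E\tau+\limsup\mathbb P(\text{error})/\delta\le\mathcal V(\omega)+C\zeta.\tag{24}$$

### Step 3: Duality

For $p>0$, let $n(p)$ be the infimum of $\limsup\delta^{2/\alpha-1}\mathbb E\tau$ over families of algorithms with $\limsup\mathbb P(\text{error})/\delta\le p$. This function is nonincreasing. It is convex, since we may randomize between algorithms. It is finite, since BCE can be calibrated to error $p\delta$. It is therefore continuous, and it has a subgradient $-\lambda\le0$ at $p=1$.

If $\lambda>0$, then (24) with $\omega=1/\lambda$ gives $n(1)\le(\mathcal V(\omega)-1)/\omega\le\Psi(x)$. If $\lambda=0$, then (24) gives $n(1)\le\inf_\omega\mathcal V(\omega)/\omega=0\le\Psi(x)$.

A family with $p<1$ eventually has error at most $\delta$. Hence

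$$\limsup\delta^{2/\alpha-1}N^*(\varepsilon,\delta)\le\lim_{p\uparrow1}n(p)=n(1)\le\Psi(x),$$

which matches (23).

For $x=0$, (21) gives $\mathcal V(\omega)=\omega^{\alpha/2}V(1,0)S_\alpha$. Maximizing in (6) gives the stated formula for $\Psi(0)$. ∎

## Appendix E: Proof of Theorem 3(d)

Here $\mathbb E\rho^{-2}$ is bounded, so $\mathbb ET_{\varepsilon_0}<\infty$ by (8). Also $T_\varepsilon\le T_{\varepsilon_0}$, and $\Lambda\le\ln(1/\delta)+C$ by (14). Integrating (4) gives the upper bound.

For the lower bound, take any algorithms with $\mathbb P(\text{error})\le\delta$. Fix $\theta$, a number $T'$ with $0<T'<T_{\varepsilon_0}(\theta)$, and a small $\eta>0$.

Fix $Z$. By (1), continuity, and compactness of the simplex, there are finitely many closed balls inside $\mathrm{Alt}(Z)$, taken at tolerance $\varepsilon_0$, with the following property. For every $w$, we have $\sum_Iw_I\mathrm{KL}_I(\theta,\lambda)<1/T'$ throughout one of the balls.

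These balls remain inside $\mathrm{Alt}(Z)$ for $\varepsilon$ near $\varepsilon_0$. Each has positive prior mass, so each contains a point $\lambda$ at which $Z$ is recommended with probability $O(\delta)$. Select one such point per ball, for every $Z$.

Let $n=\lfloor(1-2\eta)T'\ln(1/\delta)\rfloor$, and continue sampling arbitrarily after $\tau$ until time $n$. Consider the log-likelihood ratios of $\theta$ to the selected points. Their martingale parts have variance $O(n)$. With $\mathbb P_\theta$-probability tending to one, all of these parts are at most $\eta\ln(1/\delta)$.

For the realized action frequencies and the recommended set $Z$, one of the points selected for $Z$ has compensator at most $n/T'$. A change of measure to each selected point therefore gives

$$\mathbb P_\theta(\tau\le n)\le\delta^{-(1-\eta)}O(\delta)+o(1)\to0.$$

Letting $\eta\to0$ and $T'\uparrow T_{\varepsilon_0}(\theta)$, we get $\liminf\mathbb E_\theta\tau/\ln(1/\delta)\ge T_{\varepsilon_0}(\theta)$. Fatou's lemma completes the proof. ∎
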